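\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
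\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uv}{\underline{v}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\tra}{\mathrm{tr}}
\newcommand{\sta}{\mathrm{st}}
\newcommand{\RK}{\mathrm{RK}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Spurious gains in feedback training through Platen's scheme:
sharp error bounds and a Runge--Kutta criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In direct policy learning, a controlled diffusion is discretized with time step $\tau$ and the simulated cost is minimized over $L$-Lipschitz feedback maps. Bokanowski, Chassagneux, Scaratti and Warin analyzed this method for the Euler--Maruyama scheme and observed second-order accuracy with Platen's scheme. We show that with Platen's scheme the minimum can lie below the true optimum, and we determine by how much.

On their Hamilton--Jacobi--Bellman benchmark, in dimension $d\ge2$ and with the trapezoidal rule for the running cost, this spurious gain has exact order $\min\{1,L\tau\}^2$ for large $L$ and small $\tau$. If $\tau\to0$ and $L\tau\to\infty$, the minimum converges to the solution of a different Hamilton--Jacobi--Bellman equation. Evaluating the cost at the internal stages cures this example, but not problems with controlled volatility. For scalar noise, $L\ge1$ and policies that are also regular in time, the worst gain over Lipschitz data has exact order $\min\{1,L\sqrt\tau\}$.

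We then consider all explicit stochastic Runge--Kutta schemes, trained with one time--state feedback per step. Such a scheme has no spurious gain in the limit, for all bounded Lipschitz data, if and only if it satisfies a discrete It\^o isometry. A modification of Platen's scheme has this property. On smooth problems whose Hamiltonian grows quadratically away from the optimal control, its minimum over all Borel feedbacks is second-order accurate.
\end{abstract}

\bigskip
\noindent\textbf{Keywords.} Stochastic optimal control; feedback control approximation; stochastic Runge--Kutta schemes; Lipschitz policies; lower bounds.

\medskip
\noindent\textbf{MSC 2020.} Primary: 93E20, 65C30, 49M25. Secondary: 65L06, 68T07.

\section{Introduction}

A common way to solve a stochastic control problem in high dimension is to simulate the dynamics under a parametrized feedback and to minimize the average simulated cost \cite{HanE}. Each time step requires evaluations of the feedback, so an accurate integrator on a coarse grid is attractive. However, the order of an integrator describes its error for a fixed smooth feedback. In training, the feedback is chosen after the integrator and the step size, and every discretization error of favorable sign is rewarded.

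Our starting point is the work of Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW}. For the Euler--Maruyama scheme on a fixed grid, they prove that training over $L$-Lipschitz networks recovers the time-discrete value, provided $L$ and the networks are large enough. The required $L$ is not quantified; see also \cite{PY} on Lipschitz policies in continuous time. A large $L$ does no harm to the time discretization in that setting. Every feedback generates an admissible piecewise-constant control, so no simulated cost lies more than $C\sqrt\tau$ below the true value. Remark~4.14 of \cite{BCSW} proposes to extend the framework to higher-order weak schemes. Section~6 of that paper reports second-order accuracy with Platen's scheme and presents it as empirical. We ask how far this extension can go.

\medskip
A first line of related work concerns Runge--Kutta methods in deterministic control. Hager \cite{Hager} showed that optimization imposes additional order conditions and that positivity of the weights matters; see also \cite{BLV,SS}, and \cite{FF} for high-order dynamic programming. Weak second-order conditions for stochastic control problems are derived in \cite{YOW}. The principle that an optimizer can exploit a control attached to a badly weighted stage comes from this literature. Two features are different here. The stage controls are values of one Lipschitz function at nearby random points, so the possible gain depends on $L$. Moreover, the weights of the diffusion are random, and Platen's scheme fails although its drift weights are positive.

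A second line concerns weak schemes for uncontrolled equations \cite{KP,MT,DR}, whose error constants depend on derivatives of the coefficients, and hence of the feedback. For neural ordinary differential equations, experiments show that a model trained with a coarse solver can lose the properties of the continuous flow \cite{OR,Ott}. We do not know of earlier sharp bounds on this effect for stochastic feedback control, or of a necessary and sufficient condition that excludes it.

\medskip
We call \emph{spurious gain} the amount by which the minimal simulated cost falls below the true value. The main results, Theorems~\ref{thm:sharp} and~\ref{thm:limit}, concern the Hamilton--Jacobi--Bellman (HJB) benchmark of \cite[Section~6.2]{BCSW} and the second-order scheme used there. With the trapezoidal rule for the running cost, $d\ge2$, $L$ large and $\tau$ small, the gain lies between two constant multiples of $\min\{1,L\tau\}^2$. This proves order two for fixed $L$, and shows that the method is consistent if and only if $L\tau\to0$. When $L\tau\to\infty$, the method solves
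\[
\partial_t\uv+\Delta\uv=|\nabla\uv|+\tfrac14|\nabla\uv|^2
\qquad\text{instead of}\qquad
\partial_tv+\Delta v=|\nabla v|^2 .
\]
Evaluating the running cost at the stages removes this gain, but not the one caused by a controlled volatility. For scalar noise and policies that are regular in time, Theorem~\ref{thm:vol} shows that the worst gain over Lipschitz data has order $\min\{1,L\sqrt\tau\}$. It also gives a single smooth problem on which the order is at most one for every fixed $L\ge1$.

Theorem~\ref{thm:criterion} identifies the cause. For bounded data and one time--state feedback per step, an explicit stochastic Runge--Kutta scheme is asymptotically free of spurious gains exactly when its weights satisfy a discrete It\^o isometry. This condition plays the role that monotonicity plays in \cite{BS}. Theorem~\ref{thm:repair} shows that it is compatible with second-order accuracy, with no constraint on the feedback, for smooth problems with a quadratic growth condition.

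These results do not contradict the theorems of \cite{BCSW}, which compare a trained value with the time-discrete optimum. They concern the distance from that optimum to the continuous-time value. They are statements about minima of the exact expected loss, and we do not claim that gradient descent finds the policies constructed below.

\medskip
Sections~\ref{sec:cont} and~\ref{sec:disc} describe the control problem and the schemes. Section~\ref{sec:platen} contains the bounds for Platen's scheme, and Section~\ref{sec:RK} the criterion and the modified scheme. Two Taylor expansions are deferred to Appendix~\ref{app}.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $B_R$ for the closed ball of radius $R$ about the origin, and $[\varphi]$ for a Lipschitz constant. Superscripts denote components of vectors and columns of matrices. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the data, the initial law and the scheme. They never depend on $\tau$, $L$ or the policy.

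\section{Continuous-time setting}\label{sec:cont}

Let $W$ be an $m$-dimensional Brownian motion and let $T>0$. For a progressively measurable control $(a_s)$ with values in $A$, the state in $\R^d$ solves
\[
\mathrm dX_s=b(s,X_s,a_s)\,\mathrm ds+\sigma(s,X_s,a_s)\,\mathrm dW_s,\qquad X_t=x .
\]
The value function is
\[
v(t,x):=\inf_{(a_s)}\E\Big[\int_t^Tf(s,X_s,a_s)\,\mathrm ds+g(X_T)\Big].
\]
We put $\cL^a\varphi:=b(\cdot,a)\cdot\nabla\varphi+\frac12\operatorname{tr}(\sigma\sigma^\top(\cdot,a)D^2\varphi)$. The hypotheses of \cite{BCSW} are in force throughout.

\begin{assumption}\label{ass:data}
The set $A$ is non-empty, compact and convex. For some $\Lambda>0$, the functions $b,\sigma,f$ are $\Lambda$-Lipschitz in $x$ and in $a$, and $\frac12$-H\"older in $t$ with constant $\Lambda$. Moreover $[g]\le\Lambda$ and $|b(t,0,a)|+|\sigma(t,0,a)|\le\Lambda$.
\end{assumption}

The initial state $\xi$ is a bounded random variable independent of the noise, and $\E$ also averages over $\xi$. The quantity to be computed is
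\[
V:=\E[v(0,\xi)].
\]
In Section~\ref{sec:RK} we use Krylov's regularization by shaking the coefficients.

\begin{proposition}[{\cite[Theorem~2.1 and its proof]{Krylov}}]\label{prop:krylov}
Suppose that $b,\sigma,f,g$ are also bounded. For every $\eps>0$ there is a smooth function $u$ on $[0,T]\times\R^d$, with bounded derivatives, such that $|u-v|\le\eps$ and $\partial_tu+\cL^au+f(\cdot,a)\ge0$ for all $a\in A$.
\end{proposition}

\section{Discrete-time setting and feedback control formulation}\label{sec:disc}

Let $\tau=T/N\le1$ and $t_n=n\tau$. For finite $L$, let $\cG_L$ be the set of maps $\R^d\to A$ with Lipschitz constant at most $L$. Let $\cG_\infty$ be the set of all Borel maps $\R^d\to A$.

\subsection{Platen's scheme and the training losses}

Given a policy $\alpha=(\alpha_0,\dots,\alpha_N)\in\cG_\infty^{N+1}$, write $b_n(y):=b(t_n,y,\alpha_n(y))$, and likewise $\sigma_n$ and $f_n$. Put $Z_{n+1}:=(W_{t_{n+1}}-W_{t_n})/\sqrt\tau$, and let $\E_n$ be the expectation given $\xi,Z_1,\dots,Z_n$. For $m=1$, Platen's scheme \cite[Section~15.1]{KP} starts at $Y_0=\xi$ and reads
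\begin{equation}\label{eq:platen}
\begin{aligned}
\bar Y_{n+1}&=Y_n+\tau b_n(Y_n)+\sqrt\tau\,\sigma_n(Y_n)Z_{n+1},\\
Y^\pm_{n+1}&=Y_n+\tau b_n(Y_n)\pm\sqrt\tau\,\sigma_n(Y_n),\qquad \sigma_\pm:=\sigma_{n+1}(Y^\pm_{n+1}),\\
Y_{n+1}&=Y_n+\tfrac\tau2\big(b_n(Y_n)+b_{n+1}(\bar Y_{n+1})\big)\\
&\quad+\tfrac{\sqrt\tau}4\big(\sigma_++\sigma_-+2\sigma_n(Y_n)\big)Z_{n+1}
+\tfrac{\sqrt\tau}4(\sigma_+-\sigma_-)(Z_{n+1}^2-1).
\end{aligned}
\end{equation}
For constant $\sigma$ and any $m$, the last line is replaced by $\sqrt\tau\,\sigma Z_{n+1}$. These are the two forms used in \cite[Appendix~C]{BCSW}.

The running cost can be computed by the rectangle rule, by the trapezoidal rule, or at the stages:
\begin{align*}
J^\rec(\alpha)&:=\E\Big[\tau\sum_{n<N}f_n(Y_n)+g(Y_N)\Big],\\
J^\tra(\alpha)&:=\E\Big[\frac\tau2\sum_{n<N}\big(f_n(Y_n)+f_{n+1}(Y_{n+1})\big)+g(Y_N)\Big],\\
J^\sta(\alpha)&:=\E\Big[\frac\tau2\sum_{n<N}\big(f_n(Y_n)+f_{n+1}(\bar Y_{n+1})\big)+g(Y_N)\Big].
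\end{align*}
The last rule amounts to treating the accumulated cost as a state variable. The loss displayed in \cite{BCSW} uses the first rule. That paper does not specify the rule used with the second-order scheme, so we treat all three. For $\bullet\in\{\rec,\tra,\sta\}$, set
\[
V_L^\bullet:=\inf\{J^\bullet(\alpha):\alpha\in\cG_L^{N+1}\}.
\]

\begin{remark}[Neural networks]
Suppose, as in \cite[Theorem~4.10]{BCSW}, that network classes contained in $\cG_L$, $L<\infty$, approximate every element of $\cG_L$ uniformly on balls. For fixed $N$, dominated convergence shows that $J^\bullet$ is continuous on $\cG_L^{N+1}$ for locally uniform convergence. Hence $V_L^\bullet$ is the limit of the trained value as the networks grow and the optimization tolerance vanishes.
\end{remark}

\subsection{Explicit stochastic Runge--Kutta schemes}\label{sub:RK}

A scheme with $q$ stages is given by a random tableau
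\[
\lambda_{ij},\beta_i\in\R,\qquad \gamma_{ij},\theta_i\in\R^m\qquad(1\le i\le q,\ 1\le j<i).
\]
Its law is independent of $\tau$ and of the problem, it has finite moments of all orders, and $\E\sum_i\beta_i=1$. Each step uses an independent copy of the tableau:
\begin{equation}\label{eq:RK}
H_i=Y_n+\sum_{j<i}\big(\tau\lambda_{ij}b_j+\sqrt\tau\,\sigma_j\gamma_{ij}\big),\qquad
Y_{n+1}=Y_n+\sum_i\big(\tau\beta_ib_i+\sqrt\tau\,\sigma_i\theta_i\big).
\end{equation}
For these schemes, subscripts on $b,\sigma,f$ refer to stages. With $c_i:=\sum_j\lambda_{ij}$, the values $b_i,\sigma_i,f_i$ are taken at time $t_n+c_i\tau$, state $H_i$ and control $a_i:=\alpha_n(t_n+c_i\tau,H_i)$. The data are extended constantly in time outside $[0,T]$. The loss $J^\RK(\alpha)$ is the expectation of $g(Y_N)$ plus the sum over the steps of $\tau\sum_i\beta_if_i$.

A policy now consists of one Borel map $\alpha_n:\R\times\R^d\to A$ per step. This class contains the policies given by a single time--state network. Platen's scheme with the loss $J^\sta$ has the form \eqref{eq:RK}, with stages $Y_n,\bar Y_{n+1},Y^\pm_{n+1}$.

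\section{Error analysis of Platen's scheme}\label{sec:platen}

\subsection{Example 1: the Hamilton--Jacobi--Bellman benchmark}

\paragraph{The model.}
Following \cite[Section~6.2]{BCSW} and \cite{HJE}, take $m=d$ and
\begin{equation}\label{eq:bench}
A=B_1,\qquad b=2a,\qquad\sigma=\sqrt2\,I,\qquad f=|a|^2,\qquad g(x)=\ln\frac{1+|x|^2}2 .
\end{equation}
Then $e^{-v(t,x)}=\E\,e^{-g(x+\sqrt2W_{T-t})}$ and $\partial_tv+\Delta v=|\nabla v|^2$. The optimal feedback is $\alpha^*=-\nabla v$. Every derivative of $e^{-g}$ is bounded by a multiple of $e^{-g}$, so all derivatives of $v$ of positive order are bounded. Since $|\nabla g|<1$ almost everywhere, we have $|\alpha^*|<1$ for $t<T$. We write $\alpha_n^*:=\alpha^*(t_n,\cdot)$.

With $a_n:=\alpha_n(Y_n)$ and $\bar a_{n+1}:=\alpha_{n+1}(\bar Y_{n+1})$, the scheme is
\begin{equation}\label{eq:heun}
\bar Y_{n+1}=Y_n+2\tau a_n+\sqrt{2\tau}\,Z_{n+1},\qquad
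Y_{n+1}=\bar Y_{n+1}+\tau(\bar a_{n+1}-a_n).
\end{equation}
We measure the error of a policy by
\[
e_n:=a_n-\alpha_n^*(Y_n),\qquad \bar e_n:=\bar a_n-\alpha_n^*(\bar Y_n),\qquad
\cE(\alpha)^2:=\frac\tau2\sum_{n<N}\E\big[|e_n|^2+|\bar e_{n+1}|^2\big].
\]

\paragraph{Error estimates.}
The first lemma describes the stage loss. It is proved in Appendix~\ref{app:stage}.

\begin{lemma}\label{lem:stage}
For every Borel policy, $J^\sta(\alpha)=V+\cE(\alpha)^2+O(\tau^2+\tau\cE(\alpha))$.
\end{lemma}

The trapezoidal loss contains one more term. Put $F_n:=|\alpha_n|^2$ and
\[
Y'_{n+1}:=\bar Y_{n+1}+\tau\big(\alpha^*_{n+1}(\bar Y_{n+1})-\alpha_n^*(Y_n)\big),
\quad\text{so that}\quad Y_{n+1}=Y'_{n+1}+\tau(\bar e_{n+1}-e_n).
\]

\begin{lemma}\label{lem:trap}
For small $\tau$ and every Borel policy,
\begin{equation}\label{eq:key}
J^\tra(\alpha)=V+\cE(\alpha)^2+\cD(\alpha)+O(\tau^2+\tau\cE(\alpha)),
\end{equation}
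where $\cD(\alpha):=\frac\tau2\sum_{n<N}\E[F_{n+1}(Y_{n+1})-F_{n+1}(Y'_{n+1})]$.
\end{lemma}

\begin{proof}
By the definitions,
\[
J^\tra-J^\sta-\cD=\frac\tau2\sum_{n<N}\E\big[F_{n+1}(Y'_{n+1})-F_{n+1}(\bar Y_{n+1})\big].
\]
Fix $n$ and write $F_{n+1}=S+G$, where $S:=|\alpha^*_{n+1}|^2$. Then $|G|\le2|\alpha_{n+1}-\alpha^*_{n+1}|$.

Under $\E_n$, the vector $Y'_{n+1}-\bar Y_{n+1}$ has mean $O(\tau^2)$ and $L^2$ norm $O(\tau^{3/2})$. The vector $\nabla S(\bar Y_{n+1})-\nabla S(Y_n)$ has $L^2$ norm $O(\sqrt\tau)$. Taylor's formula therefore gives
\[
\E_n[S(Y'_{n+1})-S(\bar Y_{n+1})]=O(\tau^2).
\]

The function $G$ may be rough, so we compare densities. With $\mu:=Y_n+2\tau a_n$ and $Z:=Z_{n+1}$, we have $\bar Y_{n+1}=\mu+\sqrt{2\tau}Z$ and $Y'_{n+1}=\mu+\sqrt{2\tau}(Z+\rho(Z))$, where
\[
\rho(z):=\sqrt{\tau/2}\,\big(\alpha^*_{n+1}(\mu+\sqrt{2\tau}z)-\alpha^*_n(Y_n)\big).
\]
Here $|\rho(z)|\le C\tau(1+|z|)$ and $|D\rho|\le C\tau$. For small $\tau$, the map $z\mapsto z':=z+\rho(z)$ is a diffeomorphism. The density of $Z+\rho(Z)$ with respect to the standard Gaussian law is
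\[
p(z')=\frac{e^{(|z'|^2-|z|^2)/2}}{\det(I+D\rho(z))},\qquad\text{and}\qquad|\ln p(z')|\le C\tau(1+|z'|^2).
\]
Using $|e^s-1|\le|s|e^{|s|}$, we get $\E_n|p(Z)-1|^2\le C\tau^2$ for small $\tau$. Hence
\[
\big|\E_n[G(Y'_{n+1})-G(\bar Y_{n+1})]\big|=\big|\E_n[G(\bar Y_{n+1})(p(Z)-1)]\big|\le C\tau\big(\E_n|\bar e_{n+1}|^2\big)^{1/2}.
\]
Sum over $n$ and apply Lemma~\ref{lem:stage}.
\end{proof}

\begin{theorem}[\textbf{Sharp error estimate}]\label{thm:sharp}
Consider \eqref{eq:bench} with $d\ge2$. There are $c,c',C,L_0,\tau_0>0$ such that the following hold for $\tau\le\tau_0$ and $L_0\le L\le\infty$, with $\ell:=\min\{1,L\tau\}$.
\begin{enumerate}[label=(\roman*)]
\item The trapezoidal loss satisfies
\[
c\,\ell^2\le V-V_L^\tra\le C\,\ell^2 .
\]
\item Every $\hat\alpha\in\cG_L^{N+1}$ with $J^\tra(\hat\alpha)\le V_L^\tra+c\ell^2/2$ satisfies $\cE(\hat\alpha)\ge c'\ell$.
\item The other losses satisfy $|V_L^\rec-V_L^\tra|\le\tau/2$ and $|V_L^\sta-V|\le C\tau^2$.
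\end{enumerate}
\end{theorem}

To describe the regime $L\tau\to\infty$, let $\uv$ be the value function of the problem
\[
\mathrm dX_s=(p_s+q_s)\,\mathrm ds+\sqrt2\,\mathrm dW_s,\qquad p_s,q_s\in B_1,
\]
with running cost $|p|^2$ and terminal cost $g$. The control $q$ costs nothing. The function $\uv$ is $1$-Lipschitz in $x$. By It\^o's formula, $\uv-g$ is the value of a uniformly parabolic problem with zero terminal cost, compact control set, and smooth coefficients that are bounded with their derivatives. Such a value function is a classical solution of its HJB equation, with bounded $\partial_t$, $\nabla$ and $D^2$ derivatives \cite[Sections~IV.3--IV.4]{FS}. Thus
\begin{equation}\label{eq:wrong}
\partial_t\uv+\Delta\uv=|\nabla\uv|+\tfrac14|\nabla\uv|^2,\qquad\uv(T,\cdot)=g .
\end{equation}
The gradient $\nabla\uv$ is Lipschitz in $x$ and, by interpolation, $\frac12$-H\"older in $t$.

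\begin{theorem}[\textbf{Convergence to a different equation}]\label{thm:limit}
Consider \eqref{eq:bench} with $d\ge1$. For $\bullet\in\{\rec,\tra\}$ and $1/\tau\le L\le\infty$,
\[
\big|V_L^\bullet-\E[\uv(0,\xi)]\big|\le C\big(\sqrt\tau+(L\tau)^{-1/3}\big).
\]
Moreover, $\uv(0,x)<v(0,x)$ for every $x$.
\end{theorem}

\begin{remark}[Interpretation]
Half of the drift in \eqref{eq:heun} is read at $\bar Y_{n+1}$, but the losses $J^\rec$ and $J^\tra$ charge for it at $Y_{n+1}$. The two points are $O(\tau)$ apart, and the policy itself determines the displacement. It can therefore move the grid values to places where it takes cheaper values. The loss is an exact expectation, so re-evaluating the policy with the same scheme on fresh samples does not remove the gain.
\end{remark}

\begin{remark}[Dependence on the Lipschitz constant]
For $d\ge2$, $L\ge L_0$ and the trapezoidal rule, order two holds exactly when $L$ stays bounded, and consistency holds exactly when $L\tau\to0$. Letting $L\to\infty$ on each grid before refining it produces $\uv$. We do not claim that the exponent $1/3$ is optimal.
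\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: upper bound on the gain.} For finite $L\ge1$, the function $F_n$ is $2L$-Lipschitz. By the Cauchy--Schwarz inequality, $|\cD|\le2\sqrt T\,L\tau\,\cE$. So \eqref{eq:key} gives
\begin{equation}\label{eq:upper}
V-J^\tra(\alpha)\le-\cE^2+CL\tau\,\cE+C\tau^2\le C'(L\tau)^2 .
\end{equation}
For every Borel policy, $|\cD|\le T/2$, and so $V-J^\tra(\alpha)\le C$. This proves the upper bound in (i).

\emph{Step 2: an oscillating policy.} The function $v(T/2,\cdot)$ is radial and tends to infinity. Hence $\alpha^{*,1}(T/2,\cdot)$ is positive somewhere. Choose $c_0>0$ and a non-zero $\chi\in C_c^\infty((0,T)\times\R^d;[0,1])$ such that $\alpha^{*,1}\ge c_0$ and $|\alpha^*|\le1-c_0$ on the support of $\chi$.

Let $\pi_2$ denote the second coordinate and put $\omega(\vartheta):=(\cos\vartheta,\sin\vartheta,0,\dots,0)$. For $K\ge1$ and $0<\eps\le c_0$, define
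\[
\alpha_n(x):=\alpha_n^*(x)+\eps\,\chi(t_n,x)\,\omega(K\pi_2x/\tau).
\]
This policy is $A$-valued, $[\alpha_n]\le C_0+K\eps/\tau$ for a constant $C_0$, and $\cE^2\le T\eps^2$. Until $K$ is fixed, constants are independent of $K$ and $\eps$.

We compute $\cD$. We have
\[
F_{n+1}(x)=\big(|\alpha^*|^2+\eps^2\chi^2\big)(t_{n+1},x)+2\eps\,(\chi\alpha^*)(t_{n+1},x)\cdot\omega(K\pi_2x/\tau).
\]
Put $\vartheta:=K\pi_2\bar Y_{n+1}/\tau$, $\vartheta':=K\pi_2Y'_{n+1}/\tau$ and $\eta:=\pi_2(\bar e_{n+1}-e_n)$. Then $|\eta|\le2\eps$ and $|Y_{n+1}-Y'_{n+1}|\le2\tau\eps$. Therefore
\[
F_{n+1}(Y_{n+1})-F_{n+1}(Y'_{n+1})
=2\eps\,(\chi\alpha^*)(t_{n+1},Y'_{n+1})\cdot\big(\omega(\vartheta'+K\eta)-\omega(\vartheta')\big)+O(\tau\eps).
\]
Write $\chi_n:=\chi(t_n,Y_n)$. With errors measured in $L^1$ under $\E_n$,
\begin{gather*}
(\chi\alpha^*)(t_{n+1},Y'_{n+1})=\chi_n\alpha_n^*(Y_n)+O(\sqrt\tau),\qquad
\vartheta'=\vartheta+O(K\sqrt\tau),\\
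\eta=\eps\chi_n\sin\vartheta-\pi_2e_n+O(\eps\sqrt\tau).
\end{gather*}
Expanding $\omega$ to first order, we obtain
\begin{multline*}
\E_n[F_{n+1}(Y_{n+1})-F_{n+1}(Y'_{n+1})]\\
=2K\eps\chi_n\,\alpha_n^*(Y_n)\cdot\E_n\big[\omega'(\vartheta)(\eps\chi_n\sin\vartheta-\pi_2e_n)\big]
+O\big(\tau\eps+K^2\eps^2(\eps+\sqrt\tau)\big).
\end{multline*}
Under $\E_n$, the vector $e_n$ is constant and $\vartheta$ is Gaussian with variance $2K^2/\tau$. So $|\E_ne^{\mathrm ij\vartheta}|\le e^{-1/\tau}\le\tau$ for $j=1,2$. It follows that
\[
\E_n\omega'(\vartheta)=O(\tau),\qquad\E_n[\omega'(\vartheta)\sin\vartheta]=(-\tfrac12,0,\dots,0)+O(\tau).
\]
The main term is thus $-K\eps^2\chi_n^2\,\alpha_n^{*,1}(Y_n)$, and
\begin{equation}\label{eq:D}
\cD\le-\frac{c_0K\eps^2}2\,\tau\sum_{n<N}\E[\chi_n^2]+C\big(\tau\eps+K^2\eps^2(\eps+\sqrt\tau)\big).
\end{equation}

\emph{Step 3: choice of the parameters.} Let $X^*$ be the optimal diffusion started at $\xi$. In $L^1$,
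\[
Y_{n+1}=Y_n+2\tau\alpha_n^*(Y_n)+\sqrt{2\tau}Z_{n+1}+\tau\,O(\eps+\sqrt\tau).
\]
Gronwall's lemma, which here uses only the Lipschitz constant of $\alpha^*$, gives $\E|Y_n-X^*_{t_n}|\le C(\eps+\sqrt\tau)$. By Girsanov's theorem, $X_t^*$ has full support for $t>0$. Hence $2c_1:=\int_0^T\E[\chi(t,X_t^*)^2]\,\mathrm dt$ is positive, and $\tau\sum_n\E[\chi_n^2]\ge c_1$ for small $\eps$ and $\tau$.

Fix $K\ge1$ with $c_0c_1K/2\ge T+3$. By \eqref{eq:key} and \eqref{eq:D},
\[
J^\tra(\alpha)-V\le-3\eps^2+C(\tau^2+\tau\eps)+CK^2\eps^2(\eps+\sqrt\tau).
\]
There are $M,\eps_0,\tau_0>0$, with $M\tau_0\le\eps_0$, such that the right-hand side is at most $-\eps^2$ whenever $\tau\le\tau_0$ and $M\tau\le\eps\le\eps_0$. For $L\ge L_0:=\max\{1,2C_0,2KM\}$, take $\eps:=\min\{\eps_0,L\tau/(2K)\}$. Then $\eps\ge M\tau$ and $\alpha\in\cG_L^{N+1}$. This proves (i), with $c=\min\{\eps_0,1/(2K)\}^2$.

\emph{Step 4: proof of (ii) and (iii).} A policy as in (ii) satisfies $V-J^\tra(\hat\alpha)\ge c\ell^2/2$. If $L\tau\le1$, then \eqref{eq:upper} gives $c\ell^2/2\le C\ell\,\cE+C\ell^2/L_0^2$, and it suffices to enlarge $L_0$. If $L\tau>1$, use
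\[
|F_n(Y_n)-F_n(\bar Y_n)|\le2|e_n|+2|\bar e_n|+C\tau
\]
and Lemma~\ref{lem:stage} to get $c/2\le C(\cE+\tau)$. It then suffices to reduce $\tau_0$.

Finally, $J^\rec-J^\tra=\frac\tau2\E[|a_0|^2-|a_N|^2]$. Lemma~\ref{lem:stage} gives $J^\sta(\alpha)\ge V-C\tau^2$ for all $\alpha$, and $J^\sta(\alpha^*)\le V+C\tau^2$. Since $[\alpha_n^*]\le C_0\le L$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $|J^\rec-J^\tra|\le\tau/2$, we consider only $J^\rec$. Put $P_n:=\nabla\uv(t_n,Y_n)$. It\^o's formula, \eqref{eq:wrong} and the regularity of $\nabla\uv$ give
\[
\E_n\uv(t_{n+1},Y_n+\sqrt{2\tau}Z_{n+1})=\uv(t_n,Y_n)+\tau\big(|P_n|+\tfrac14|P_n|^2\big)+O(\tau^{3/2}).
\]
Adding the drift $\tau(a_n+\bar a_{n+1})$ to the argument changes the left-hand side by $\tau P_n\cdot\E_n[a_n+\bar a_{n+1}]+O(\tau^{3/2})$. Summing over $n$, we find that every Borel policy satisfies
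\begin{equation}\label{eq:verif}
J^\rec(\alpha)-\E[\uv(0,\xi)]
=\tau\sum_{n<N}\E\Big[\big|a_n+\tfrac12P_n\big|^2+\big(|P_n|+P_n\cdot\bar a_{n+1}\big)\Big]+O(\sqrt\tau).
\end{equation}
The terms in brackets are non-negative and bounded. This proves the lower bound on $V_L^\rec$. It also proves the upper bound when $L\tau$ is below any given constant. We may therefore assume that $\delta:=(2/(L\tau))^{1/3}$ is small. We also take $L$ finite, since the case $L=\infty$ follows by letting $L\to\infty$.

We construct a policy that puts the grid values on a lattice. Let $h:=\tau\delta$. For $z\in h\Z^d$ and $P:=\nabla\uv(t_n,z)$, choose $p_n(z),q_n(z)\in\delta\Z^d\cap B_{1-\sqrt d\,\delta}$ with
\[
|p_n(z)+\tfrac12P|\le C\delta,\qquad|P|+P\cdot q_n(z)\le C\delta .
\]
Let $\Gamma_z:=\{x:\delta^2h\le|x-z|_\infty\le(\frac12-\delta^2)h\}$ and $\Gamma:=\bigcup_z\Gamma_z$. Put $R:=\lceil1/\delta\rceil$. If $R$ divides $n$, set $\alpha_n:=0$. Otherwise set
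\[
\alpha_n(z):=p_n(z)\quad(z\in h\Z^d),\qquad
\alpha_n(x):=q_n(z)+\frac{z-x}\tau\quad(x\in\Gamma_z).
\]
These values lie in $B_1$. The sets $\{z\}$ and $\Gamma_z$, for $z\in h\Z^d$, are at mutual distance at least $\delta^2h$. So the map has Lipschitz constant at most $2/(\delta^2h)=L$ on their union. Kirszbraun's theorem, followed by projection onto $B_1$, extends it to an element of $\cG_L$.

Suppose that $R\nmid n+1$, that $a_n\in\delta\Z^d$ and that $\bar Y_{n+1}\in\Gamma_z$. Then \eqref{eq:heun} gives
\[
Y_{n+1}=z+\tau\big(q_{n+1}(z)-a_n\big)\in h\Z^d,\qquad a_{n+1}=p_{n+1}(Y_{n+1})\in\delta\Z^d .
\]
This induction restarts at each multiple of $R$, where $a_n=0$.

Let $n=kR+j<N$ with $1\le j\le R-2$, and consider the event that $\bar Y_{kR+1},\dots,\bar Y_{n+1}$ all belong to $\Gamma$. On this event, $a_n=p_n(Y_n)$ and $\bar a_{n+1}=q_{n+1}(z)+O(\delta)$ for some $z$ with $|z-\bar Y_{n+1}|\le\sqrt d\,h$. The $n$th bracket in \eqref{eq:verif} is then at most $C\delta+C\sqrt\tau(1+|Z_{n+1}|)$.

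Since $h\le\sqrt{2\tau}$, the conditional Gaussian law of each predictor, reduced modulo $h\Z^d$, has density at most $Ch^{-d}$. So each predictor misses $\Gamma$ with probability at most $C\delta^2$, and the event fails with probability at most $CR\delta^2\le C'\delta$. At most $2(N/R+1)$ indices have $j\in\{0,R-1\}$. The right-hand side of \eqref{eq:verif} is therefore $O(\delta+\sqrt\tau)$.

For the last assertion, use the Lipschitz feedbacks $p=-\nabla v/2$ and $q=-\nabla v$ in the definition of $\uv$. It\^o's formula for $v$ gives
\[
\uv(0,x)\le v(0,x)-\frac14\E\int_0^T|\nabla v(t,X_t)|^2\,\mathrm dt .
\]
The expectation is positive, because $X_t$ has full support for $t>0$.
\end{proof}

\subsection{Example 2: controlled volatility}

We now take $m=1$ and use the full scheme \eqref{eq:platen}. Let $\cK_L$ be the set of $\alpha\in\cG_L^{N+1}$ with $\sup_x|\alpha_{n+1}(x)-\alpha_n(x)|\le L\sqrt\tau$ for all $n$. It contains the policies induced by an $L$-Lipschitz function of $(t,x)$.

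\paragraph{The model.}
The state is $(x,z)\in\R^2$. For a parameter $r\in(0,1]$, take $A=[-1,1]$ and
\begin{equation}\label{eq:vol}
b=0,\qquad\sigma=\binom1a,\qquad g=g_r(z):=\sqrt{r^2+z^2},\qquad
f=\min\{a^2,r^2\}\Big(\frac1{4r}-\frac12g_r''(z)\Big).
\end{equation}
We have $0\le g_r''\le g_r''(0)=1/r$ and $|g_r'''|\le1/r^2$. So Assumption~\ref{ass:data} holds with $\Lambda=2$ for every $r$. Moreover,
\[
\cL^ag+f\ge\frac{\min\{a^2,r^2\}}{4r},
\]
with equality for $|a|\le r$. Hence $v=g$, and the optimal control is $a=0$. For $r=1$ the data are smooth and the Hamiltonian is $a^2/4$.

\begin{theorem}[\textbf{Controlled volatility}]\label{thm:vol}
Let $m=1$, $1\le L<\infty$, $\tau\le1/16$ and $\kappa:=\min\{1,L\sqrt\tau\}$. The following hold for each of the three losses.
\begin{enumerate}[label=(\roman*)]
\item For every problem satisfying Assumption~\ref{ass:data},
\[
V-\inf_{\cK_L}J^\bullet\le C\kappa,
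\]
where $C$ depends only on $T$, $\Lambda$, the diameter of $A$ and a bound on $|\xi|$.
\item For problem \eqref{eq:vol} with $\xi=0$ and $\kappa\le r\le1$,
\[
V-\inf_{\cK_L}J^\bullet\ge\frac{T}{16\pi^2}\,\frac{\kappa^2}r .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
The choice $r=\kappa$ shows that (i) is optimal over Lipschitz data. The choice $r=1$ gives one smooth problem with a gain of at least $c\min\{1,L^2\tau\}$. On that problem the order is at most one for fixed $L$, and consistency fails unless $L^2\tau\to0$. The policy used in (ii) is smooth and independent of time.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
(i) The points $Y^\pm_{n+1}$ are known at time $t_n$, so the last line of \eqref{eq:platen} is a martingale difference. Linear growth then gives $\max_n\E|Y_n|^2\le C$ for every policy.

Put $a_n:=\alpha_n(Y_n)$. Every point used in step $n$ is within $O(\sqrt\tau)$ of $Y_n$ in $L^2$. For $\alpha\in\cK_L$, the control at such a point is within $O(\kappa)$ of $a_n$ in $L^2$. Since $\sqrt\tau\le\kappa$, each value of $b,\sigma,f$ used in the step is within $O(\kappa)$ of the value at $(t_n,Y_n,a_n)$.

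Thus $Y$ satisfies the Euler recursion with controls $(a_n)$, up to a term of $L^2$ norm $O(\tau\kappa)$ and a martingale difference of $L^2$ norm $O(\sqrt\tau\kappa)$. Let $X$ be the exact state for the control equal to $a_n$ on $[t_n,t_{n+1})$, which is admissible given $\xi$. Then $(X_{t_n})$ satisfies the same recursion, with the same controls and errors of at most the same size. Consequently,
\[
\E|Y_{n+1}-X_{t_{n+1}}|^2\le(1+C\tau)\E|Y_n-X_{t_n}|^2+C\tau\kappa^2 .
\]
Hence $\E|Y_n-X_{t_n}|^2\le C\kappa^2$. So $J^\bullet(\alpha)$ is within $C\kappa$ of the cost of an admissible control, which is at least $V$.

(ii) Take $\eps:=\kappa/\pi\le r$ and $\alpha_n(x,z):=\eps\cos(\pi x/\sqrt\tau)$. This policy belongs to $\cK_L$. The first components of $Y_n$ and $\bar Y_n$ equal $W_{t_n}$, and those of $Y^\pm_{n+1}$ equal $W_{t_n}\pm\sqrt\tau$. The control at both points $Y^\pm_{n+1}$ is therefore $-a_n$. The second components of $\sigma_++\sigma_-+2\sigma_n(Y_n)$ and of $\sigma_+-\sigma_-$ vanish. So the second component of $Y_n$ remains zero, and $g(Y_N)=r=V$.

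A centered Gaussian variable $G$ satisfies $\E\cos^2G\ge1/2$. The second component of $\bar Y_{n+1}$ is $\sqrt\tau\,a_nZ_{n+1}$. Hence
\[
\E f_n(Y_n)\le-\frac{\eps^2}{8r},\qquad
\E f_{n+1}(\bar Y_{n+1})\le-\frac{\eps^2}{8r}+\frac{\eps^3\sqrt\tau}{2r^2}\le0 .
\]
Each loss is at most $V-T\eps^2/(16r)$.
\end{proof}

\section{Analysis of general Runge--Kutta schemes}\label{sec:RK}

\subsection{A criterion for the absence of spurious gains}

Fix $m$ and a scheme as in Section~\ref{sub:RK}.

\begin{definition}
Let $k\ge1$, and let $\hat b,\hat\sigma,\Phi$ be bounded Borel maps from $\R^k$ to $\R^k$, $\R^{k\times m}$ and $\R^m$, respectively. The stages of one step of size one from the origin are
\[
\hat H_i=\sum_{j<i}\big(\lambda_{ij}\hat b(\hat H_j)+\hat\sigma(\hat H_j)\gamma_{ij}\big).
\]
The scheme satisfies the \emph{discrete It\^o isometry} if, for all such data,
\begin{equation}\label{eq:iso}
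\E\sum_i\Phi(\hat H_i)\cdot\theta_i=0,\qquad
\E\Big(\sum_i\Phi(\hat H_i)\cdot\theta_i\Big)^2=\E\sum_i\beta_i|\Phi(\hat H_i)|^2 .
\end{equation}
\end{definition}

The Euler--Maruyama scheme satisfies \eqref{eq:iso}. More generally, \eqref{eq:iso} holds if the $\lambda_{ij}$ and $\gamma_{ij}$ are deterministic and
\begin{equation}\label{eq:orth}
\E\theta_i=0,\qquad\E[\theta_i\theta_j^\top]=\delta_{ij}\,\E[\beta_i]\,I .
\end{equation}

\begin{theorem}[\textbf{Criterion}]\label{thm:criterion}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $d$, every problem satisfying Assumption~\ref{ass:data} with bounded $b,\sigma,f,g$, and every $\xi$,
\[
\liminf_{N\to\infty}\ \inf_\alpha J^\RK(\alpha)\ge V,
\]
where the infimum is over all Lipschitz policies, with one time--state map per step.
\item The scheme satisfies the discrete It\^o isometry.
\item Statement (a) holds with the infimum over all Borel policies.
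\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} Let $M$ and $B$ denote the sums $\sum_i\Phi(\hat H_i)\cdot\theta_i$ and $\sum_i\beta_i|\Phi(\hat H_i)|^2$. Suppose first that $\hat b,\hat\sigma,\Phi$ are Lipschitz. By homogeneity we may assume $|\Phi|\le1$.

Consider the state $(x,z,y)\in\R^k\times\R\times\R$, started at the origin, with dynamics
\[
\mathrm dx=u\,\mathrm dt+s\,\mathrm dW,\qquad\mathrm dz=a\cdot\mathrm dW,\qquad\mathrm dy=|a|^2\,\mathrm dt .
\]
The control $(u,s,a)$ ranges over a product of unit balls. Let $\Pi$ be the projection onto $[-T,T]$, and take $f=0$ and $g=\pm e^{\Pi(y)/2}\cos z$. For every control, $e^{y/2}\cos z$ is a bounded martingale, so $V=\pm1$. The two problems have the same dynamics. Applying (a) to both, we see that the scheme satisfies
\begin{equation}\label{eq:test}
\sup_\alpha\big|\E[e^{\Pi(y_N)/2}\cos z_N]-1\big|\longrightarrow0 ,
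\end{equation}
where the supremum is over Lipschitz policies.

The policy will use $x$ to recognize the stages. Fix $N$ and $\zeta\in(0,1]$. For small $\eps>0$, put $\eps_n:=\eps^{N-n}$ and use in step $n<N$ the admissible feedback
\[
u=\frac{\eps_n}\tau\,\hat b\Big(\frac x{\eps_n}\Big),\qquad
s=\frac{\eps_n}{\sqrt\tau}\,\hat\sigma\Big(\frac x{\eps_n}\Big),\qquad
a=\zeta\,\Phi\Big(\frac x{\eps_n}\Big).
\]
The increment of $x$ in step $n$ is at most $C\eps_n\sum_i(|\beta_i|+|\theta_i|)$. Hence $x_n/\eps_n\to0$ almost surely as $\eps\to0$. By induction on $i$, the $x$-component of the $i$th stage of step $n$, divided by $\eps_n$, converges to the variable $\hat H_i$ built from the tableau of that step. Therefore
\[
(z_N,y_N)\longrightarrow\Big(\zeta\sqrt\tau\sum_{n<N}M_n,\ \zeta^2\tau\sum_{n<N}B_n\Big)\quad\text{almost surely},
\]
where the $(M_n,B_n)$ are independent copies of $(M,B)$. By bounded convergence, \eqref{eq:test} also holds for these limits, uniformly in $\zeta$.

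Take $\zeta=\zeta_0\sqrt\tau$ and let $N\to\infty$. The law of large numbers gives $\cos(\zeta_0T\,\E M)=1$ for every $\zeta_0\in(0,1]$, so $\E M=0$. Next fix $\zeta$ with $\zeta^2|\E B|<1$. The central limit theorem and the law of large numbers give
\[
\exp\big(\tfrac12\zeta^2T(\E B-\E M^2)\big)=1 .
\]
This is \eqref{eq:iso} for Lipschitz data.

Locally uniform approximation and dominated convergence extend \eqref{eq:iso} to bounded continuous data. For Borel data and $\eta>0$, Lusin's theorem gives a compact set $Q$ on which the data are continuous and such that $\sum_i\PP(\hat H_i\notin Q)\le\eta$. Extend the data continuously from $Q$, with the same bounds. By induction on $i$, the variables $\hat H_i$ and $\Phi(\hat H_i)$ are unchanged on the event that all the original stages lie in $Q$. Letting $\eta\to0$ proves (b).

\emph{(b) implies (c).} Fix a Borel policy and a step $n$, and condition on $Y_n=y$. The pairs $(c_i,H_i-y)$ have the form $\hat H_i$, for the bounded Borel data
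\[
\hat b(c,h)=\big(1,\ \tau b^\alpha(t_n+c\tau,y+h)\big),\qquad
\hat\sigma(c,h)=\big(0,\ \sqrt\tau\,\sigma^\alpha(t_n+c\tau,y+h)\big).
\]
Here $b^\alpha$ and $\sigma^\alpha$ are the coefficients composed with $\alpha_n$. So \eqref{eq:iso} applies to every bounded Borel function of $(c_i,H_i)$. Apply it to $\sigma_i^\top p$, for $p\in\R^d$. The increment $\Delta Y:=Y_{n+1}-y$ then satisfies
\[
\E\Delta Y=\tau\E\sum_i\beta_ib_i,\qquad
\E[\Delta Y\Delta Y^\top]=\tau\E\sum_i\beta_i\sigma_i\sigma_i^\top+O(\tau^{3/2}),
\]
and $\E|\Delta Y|^3=O(\tau^{3/2})$. We may evaluate $b_i,\sigma_i,f_i$ at $(t_n,y,a_i)$ in these expressions and in the cost of the step, with a further error $O(\tau^{3/2})$.

Let $u$ be given by Proposition~\ref{prop:krylov}, and put $\psi(a):=(\partial_tu+\cL^au+f(\cdot,a))(t_n,y)\ge0$. Taylor's formula and $\E\sum_i\beta_i=1$ give
\[
\E\Big[\tau\sum_i\beta_if_i+u(t_{n+1},Y_{n+1})\Big]-u(t_n,y)\ge\tau\,\E\sum_i\beta_i\psi(a_i)-C_\eps\tau^{3/2}.
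\]
The expectation on the right is non-negative, by \eqref{eq:iso} applied to $\sqrt{\psi(a_i)}$ times a unit vector. Summing over $n$ gives $J^\RK(\alpha)\ge V-2\eps-C_\eps T\sqrt\tau$, uniformly in $\alpha$.
\end{proof}

The criterion shows that the failure of Platen's scheme does not come from its particular coefficients. That scheme reads the diffusion at deterministic offsets and the drift at Gaussian ones.

\begin{corollary}\label{cor:format}
Let $m=1$ and $h_i:=\sum_j\gamma_{ij}$. Suppose that the $\beta_i$ are deterministic and non-negative, that each $h_i$ is deterministic or has no atoms, and that $\theta_i=0$ in the second case. If the scheme satisfies (a), then its weak order is at most one, even for linear uncontrolled equations and quadratic test functions.
\end{corollary}

\begin{proof}
Take $\hat b=0$ and $\hat\sigma=1$, so that $\hat H_i=h_i$. Let $\Phi$ vanish at the deterministic $h_i$ and equal one elsewhere. Then \eqref{eq:iso} forces $\beta_i=0$ whenever $h_i$ has no atoms. The choice $\Phi=1$ shows that $\sum_i\theta_i$ has mean zero and variance one.

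For $\mathrm dx=\mathrm dW$, $\mathrm dy=x\,\mathrm dt$, started at the origin, $y_N$ therefore equals $\tau\sum_{n<N}x_n$ plus a constant. So $\E[x_Ny_N]=T(T-\tau)/2$, while the exact value is $T^2/2$.
\end{proof}

\subsection{A scheme of order two for unconstrained feedbacks}

Random drift weights and an additional noise avoid this obstruction. Let $m\ge1$ and index the stages by $i\in\{0,\pm1,\dots,\pm m\}$. With $(\mathsf e_j)$ the standard basis of $\R^m$, set
\[
(c_0,h_0,w_0):=\big(0,0,\tfrac12\big),\qquad
(c_{\pm j},h_{\pm j},w_{\pm j}):=\big(1,\pm\sqrt m\,\mathsf e_j,\tfrac1{4m}\big).
\]
Write $\av{\varphi}:=\sum_iw_i\varphi_i$. The functions $1,\sqrt2h^1,\dots,\sqrt2h^m$ of the index $i$ are orthonormal for this average. Complete them to an orthonormal basis by $\psi^1,\dots,\psi^m$.

Let $Z,\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors in $\R^m$. Let $\mathsf V$ be an independent antisymmetric matrix with independent uniform signs above the diagonal. Put $\II:=\frac12(ZZ^\top-I+\mathsf V)$, the usual weak substitute for the double It\^o integrals \cite[Section~14.2]{KP}. The scheme is \eqref{eq:RK} with
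\begin{equation}\label{eq:new}
\begin{gathered}
H_i=Y_n+c_i\tau b_0+\sqrt\tau\,\sigma_0h_i,\\
\beta_i=w_i(1+h_i\cdot Z),\qquad
\theta_i=w_i\Big(Z+2\,\II^\top h_i+\sum_l\psi_i^l\zeta_l\Big).
\end{gathered}
\end{equation}
The entries of $Z$, $\sqrt2\,\II$ and the $\zeta_l$ are centered and orthonormal. By completeness of the basis,
\[
\E[\theta_i\theta_j^\top]=w_iw_j\Big(1+2h_i\cdot h_j+\sum_l\psi_i^l\psi_j^l\Big)I=\delta_{ij}w_iI .
\]
So \eqref{eq:orth} holds, and the scheme satisfies the criterion.

\begin{remark}[Scalar noise]
For $m=1$ the stages are Platen's points $Y_n$ and $Y^\pm_{n+1}$, and
\begin{align*}
Y_{n+1}=Y_n&+\tfrac\tau4\big(2b_0+(1+Z)b_++(1-Z)b_-\big)\\
&+\tfrac{\sqrt\tau}4\big((\sigma_++\sigma_-+2\sigma_0)Z+(\sigma_+-\sigma_-)(Z^2-1)+(\sigma_++\sigma_--2\sigma_0)\zeta_1\big).
\end{align*}
The Gaussian predictor has disappeared. The last term restores the variance that the policy of Theorem~\ref{thm:vol}(ii) removes.
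\end{remark}

\begin{assumption}\label{ass:smooth}
The functions $b,\sigma,f$ are smooth and bounded with all their derivatives. The value function is smooth, with bounded derivatives of every positive order. There are $\nu>0$ and a smooth $A$-valued map $\alpha^*$, with bounded derivatives of every order, such that $\cH:=\partial_tv+\cL^av+f$ satisfies
\[
\cH(t,x,\alpha^*(t,x))=0,\qquad\cH(t,x,a)\ge\nu|a-\alpha^*(t,x)|^2 .
\]
\end{assumption}

The diffusion may be controlled and degenerate. Problem \eqref{eq:bench} satisfies the assumption with $\nu=1$, and problem \eqref{eq:vol} with $r=1$ satisfies it with $\nu=1/4$. The next lemma is proved in Appendix~\ref{app:new}.

\begin{lemma}\label{lem:new}
Under Assumption~\ref{ass:smooth}, consider one step of \eqref{eq:new} from $Y_n=y$, with arbitrary stage controls $a_i\in A$. Put $e^2:=\av{|a_i-\alpha^*(t_n+c_i\tau,H_i)|^2}$. Then
\[
\tau\av f+\E v(t_{n+1},Y_{n+1})-v(t_n,y)
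=\tau\av{\cH(t_n+c_i\tau,H_i,a_i)}+O(\tau^3+\tau^2e+\tau^{3/2}e^2).
\]
\end{lemma}

\begin{theorem}[\textbf{Order two}]\label{thm:repair}
Under Assumption~\ref{ass:smooth}, the scheme \eqref{eq:new} satisfies
\[
\Big|\inf_{\alpha\in\mathcal P}J^\RK(\alpha)-V\Big|\le C\tau^2
\]
for small $\tau$ and every class $\mathcal P$ of Borel policies that contains $\alpha^*$. The constant does not depend on $\mathcal P$.
\end{theorem}

\begin{proof}
Given $Y_n$, the stages are deterministic, so the expected cost of the step is $\tau\av f$. The right-hand side in Lemma~\ref{lem:new} is at least $\nu\tau e^2-C(\tau^3+\tau^2e+\tau^{3/2}e^2)$. For small $\tau$, Young's inequality bounds this below by $-C'\tau^3$. For the policy $\alpha^*$, the right-hand side is $O(\tau^3)$. Sum over $n$.
\end{proof}

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

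\begin{proof}
Condition on $Y_n=y$. Write $v_n:=v(t_n,\cdot)$, $a:=a_n$, $\bar a:=\bar a_{n+1}$, $e:=e_n$ and $\bar e:=\bar e_{n+1}$. Put
\[
U:=y+\tau a+\sqrt{2\tau}Z_{n+1},\qquad\hat a:=\alpha^*_{n+1}(U+\tau a).
\]
Then $\bar Y_{n+1}=U+\tau a$, $Y_{n+1}=U+\tau\bar a$ and $\bar a=\hat a+\bar e$. On the ball $U+\tau B_1$ we have $\nabla v_{n+1}=-\hat a+O(\tau)$. Hence
\[
\tfrac\tau2|\bar a|^2+v_{n+1}(Y_{n+1})
=\tfrac\tau2|\hat a|^2+v_{n+1}(U+\tau\hat a)+\tfrac\tau2|\bar e|^2+O(\tau^2|\bar e|).
\]

Regard $U$ and $\hat a$ as functions of $a\in B_1$, and set
\[
Q(a):=\tfrac\tau2|a|^2+\E_n\big[\tfrac\tau2|\hat a|^2+v_{n+1}(U+\tau\hat a)\big],\qquad p:=\nabla v_n(y).
\]
The derivative of $\hat a$ with respect to $a$ is $O(\tau)$, and $\E_n\nabla v_{n+1}(U+\tau\hat a)=p+O(\tau)$. So $\nabla Q(a)=\tau(a+p)+O(\tau^2)$. Since $e=a+p$, this gives
\[
Q(a)=Q(-p)+\tfrac\tau2|e|^2+O(\tau^2|e|).
\]

It remains to compute $Q(-p)$. Let $S:=|\nabla v|^2$ and $\varphi:=v-\frac\tau2S+\frac{\tau^2}2D^2v[\nabla v,\nabla v]$. Since $\hat a=-\nabla v_{n+1}(U)+O(\tau)$,
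\[
\tfrac\tau2|\hat a|^2+v_{n+1}(U+\tau\hat a)=\varphi(t_{n+1},U)+O(\tau^3).
\]
With the constant-coefficient operator $\mathsf D:=\partial_t+\Delta-p\cdot\nabla$, it follows that
\[
Q(-p)=\tfrac\tau2|p|^2+\big(1+\tau\mathsf D+\tfrac{\tau^2}2\mathsf D^2\big)\varphi(t_n,y)+O(\tau^3).
\]
The HJB equation gives $\mathsf Dv=S-p\cdot\nabla v$. At $(t_n,y)$ we therefore have $\mathsf Dv=0$ and $\mathsf D^2v=\mathsf DS-D^2v[p,p]$. The terms of orders $\tau$ and $\tau^2$ cancel, and $Q(-p)=v_n(y)+O(\tau^3)$. Altogether,
\[
\E_n\big[\tfrac\tau2(|a|^2+|\bar a|^2)+v_{n+1}(Y_{n+1})\big]-v_n(y)
=\tfrac\tau2\E_n[|e|^2+|\bar e|^2]+O\big(\tau^3+\tau^2\E_n[|e|+|\bar e|]\big).
\]
Sum over $n$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:new}}\label{app:new}

\begin{proof}
Write $t:=t_n$. Treat $\bk:=(b_i,\sigma_i)_i$ as free variables in a bounded ball, define $H_i$ by \eqref{eq:new}, and put $M:=\sum_i\sigma_i\theta_i$. The cost $f$ cancels between the two sides of the claim. The remainder to be estimated is
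\begin{align*}
\cR(\bk):={}&\E\,v\Big(t+\tau,\ y+\tau\sum_i\beta_ib_i+\sqrt\tau M\Big)-v(t,y)\\
&-\tau\Big\langle\big(\partial_tv+b_i\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma_i\sigma_i^\top D^2v)\big)(t+c_i\tau,H_i)\Big\rangle .
\end{align*}

\emph{Step 1: dependence on the stage values.} Expand in powers of $\sqrt\tau$ with $\bk$ fixed. By \eqref{eq:orth}, the terms of orders $\sqrt\tau$ and $\tau$ vanish. So $\cR=\tau^{3/2}\cR_3+\tau^2\cR_4$, where $\cR_4$ is Lipschitz in $\bk$, uniformly in $t,y,\tau$. Using $\E M=0$, $\av h=0$ and $\E[\beta_iM]=w_i\av\sigma h_i$, we find
\[
\cR_3=\big\langle D^2v[b_i,(\av\sigma-\sigma_0)h_i]\big\rangle+\tfrac16\E D^3v[M,M,M]
-\tfrac12\sum_j\big\langle D^3v[\sigma_0h_i,\sigma_i^j,\sigma_i^j]\big\rangle,
\]
with derivatives taken at $(t,y)$.

Put $\delta b_i:=b_i-b_0$ and $\delta\sigma_i:=\sigma_i-\sigma_0$. In the first term $b_i$ can be replaced by $\delta b_i$, so that term is quadratic in $\delta\bk$. In the other two terms, write $M=\sigma_0Z+\sum_i\delta\sigma_i\theta_i$. Their parts of degree zero in $\delta\bk$ vanish by symmetry. Since
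\[
\E[Z^pZ^l\theta_i^j]=w_i(h_i^p\delta_{lj}+h_i^l\delta_{pj}),
\]
their linear parts are $\pm\sum_j\av{D^3v[\sigma_0h_i,\sigma_0^j,\delta\sigma_i^j]}$, and they cancel. Hence $|\nabla_\bk\cR_3|\le C|\delta\bk|$.

Let $\bk^*$ be the stage values produced by the feedback $\alpha^*$, and now let $\bk$ be those produced by the controls $a_i$. Then $|\delta\bk^*|\le C\sqrt\tau$. All the $w_i$ are positive, so $|\bk-\bk^*|\le Ce$. Consequently,
\[
|\cR(\bk)-\cR(\bk^*)|\le C\tau^{3/2}(\sqrt\tau+e)e+C\tau^2e .
\]

\emph{Step 2: $\cR(\bk^*)=O(\tau^3)$.} In this step $b$ and $\sigma$ denote the coefficients composed with $\alpha^*$. Put $\cA:=\partial_t+\cL^{\alpha^*}$ and $\cL_p:=\sigma^p\cdot\nabla$. Let $\varphi$ be smooth with bounded derivatives, and put $\varphi_i:=\varphi(t+c_i\tau,H_i)$. Taylor's formula and the symmetry $h_{-i}=-h_i$ give
\begin{equation}\label{eq:cub}
\av\varphi=\varphi+\tfrac\tau2\cA\varphi+O(\tau^2),\qquad
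2\av{h^p\varphi}=\sqrt\tau\,\cL_p\varphi+O(\tau^{3/2}),\qquad
\av{\psi^l\varphi}=O(\tau),
\end{equation}
with the right-hand sides evaluated at $(t,y)$. The increment of the scheme is therefore $\Xi+\rho$, where
\[
\Xi:=\tau b+\tfrac{\tau^2}2\cA b+\sqrt\tau\,\sigma Z
+\tfrac{\tau^{3/2}}2\sum_j(\cA\sigma^j+\cL_jb)Z^j+\tau\sum_{p,j}\cL_p\sigma^j\,\II_{pj}.
\]
The remainder $\rho$ is a linear combination of the entries of the $\zeta_l$, of $\II$, of $Z$, and of the constant $1$. Its coefficients are deterministic, of sizes $O(\tau^{3/2})$, $O(\tau^2)$, $O(\tau^{5/2})$ and $O(\tau^3)$, respectively.

The variable $\Xi$ is the increment of the simplified weak Taylor scheme of order two. For bounded smooth coefficients with bounded derivatives, its local error estimate (\cite[Sections~14.2 and~14.5]{KP}, \cite[Section~2.1]{MT}) is
\[
\E\,v(t+\tau,y+\Xi)=v+\tau\cA v+\tfrac{\tau^2}2\cA^2v+O(\tau^3).
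\]
Adding $\rho$ changes the left-hand side by $\E[\nabla v(t+\tau,y+\Xi)\cdot\rho]+O(\tau^3)$. The terms in $\zeta_l$ contribute zero, by independence. The other terms contribute $O(\tau^3)$, because
\[
\nabla v(t+\tau,y+\Xi)=\nabla v+\sqrt\tau\,D^2v\,\sigma Z+O(\tau)\quad\text{in }L^2,
\]
and because $\II$ and $Z$ are centered and uncorrelated.

Finally, by \eqref{eq:cub} with $\varphi=\cA v$, the term subtracted on the second line of $\cR(\bk^*)$ equals $\tau\cA v+\frac{\tau^2}2\cA^2v+O(\tau^3)$. Hence $\cR(\bk^*)=O(\tau^3)$. Together with Step~1, this proves the lemma.
\end{proof}

\end{document}
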